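# Geared-VR: Faster First-Order Finite-Sum Minimization under Average Local Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study averages of $n$ smooth convex functions on a known convex set of diameter $R$. The only smoothness information is a number $\Lambda$ that bounds, at each point, the average of the local smoothness constants of the components. The components that carry the curvature may change from point to point, so all their global constants can be of order $n\Lambda$. The standard guarantees for accelerated variance reduction are then no better than the $n\sqrt K$ queries of accelerated gradient descent, where $K=\Lambda R^2/\epsilon$.

We give a method that finds an $\epsilon$-solution with high probability using
$$\big(nK^{1/3}+n^{5/8}\sqrt K\big)\,(nK)^{o(1)}$$
expected evaluations of component values and gradients. It needs no proximal oracle, Hessians or linear structure. For $K\le n^{9/4}$ and large dimension, this query complexity is optimal up to the subpolynomial factor. For larger $K$, a further gap of at most $n^{1/8}$ remains.

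## 1 Introduction

This paper concerns the problem
$$\min_{w\in X}\Big[P(w)=\frac1n\sum_{i=1}^n f_i(w)\Big],\tag{1}$$
where $n\ge2$, each $f_i$ is smooth and convex, and $X\subset\mathbb R^d$ is compact and convex. We write $w^*$ for a minimizer and $P^*$ for the minimum. A *query* returns $f_i(w)$ and $\nabla f_i(w)$ for one index $i$ and one point $w\in X$. We count queries only. Other computation, including projection onto $X$, is free.

Shi et al. (2021) argue that the speed of variance reduction should be governed by local curvature. Their idealized method, Theoretical-AI-SARAH, can sample components in proportion to their current smoothness constants and take the reciprocal of the average as its step-size. The relevant quantity is therefore
$$\bar L(w)=\frac1n\sum_{i=1}^n\|\nabla^2f_i(w)\|.$$
However, that method recomputes all $n$ local constants at every step. Their practical method, AI-SARAH, avoids this expense but is not covered by their analysis. This leaves a basic question: **how much can variance reduction gain from a bound on $\bar L(w)$, when finding the curvature must also be paid for with first-order queries?**

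### 1.1 Main Contributions

Suppose $\bar L\le\Lambda$ and every $f_i$ is $\chi\Lambda$-smooth. The value $\chi=n$ is always valid. The table compares query complexities, omitting subpolynomial factors.

| Method | General $\chi$ | Only $\Lambda$ known ($\chi=n$) |
|---|---|---|
| Accelerated gradient descent | $n\sqrt K$ | $n\sqrt K$ |
| Accelerated variance reduction | $n+\chi^{1/2}\sqrt{nK}$ | $n\sqrt K$ |
| **Geared-VR (Theorem 3.2)** | $nK^{1/3}+\chi^{1/8}\sqrt{nK}$ | $nK^{1/3}+n^{5/8}\sqrt K$ |
| Lower bound, large dimension | | $nK^{1/3}+\sqrt{nK}$ |

The upper bound is our main result. At $K=n^{9/4}$, for example, it lowers the cost from $n^{17/8}$ to $n^{7/4+o(1)}$, and the exponent $7/4$ is optimal.

The method lets each component follow the iterates at its own speed, which we call its *gear*. Gears change on a dyadic schedule. As a result, at any time the $n$ components use only a subpolynomial number of distinct reference points, and the pointwise bound can be applied to each group that shares one.

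### 1.2 Related Work

**Variance reduction with global constants.** SVRG (Johnson & Zhang, 2013) and SARAH (Nguyen et al., 2017) are analyzed through smoothness constants that hold everywhere. The same is true of accelerated and importance-sampled methods (Allen-Zhu, 2017; Lan & Zhou, 2018; Jin et al., 2022). Woodworth & Srebro (2016) prove the corresponding lower bound.

**Adaptive step-sizes and sampling.** Vainsencher et al. (2015) exploit local smoothness for losses of linear predictors. Dubois-Taine et al. (2021) and Liu et al. (2022) adapt to an unknown global constant. Zhao et al. (2022) learn the sampling distribution online. Rudomanov et al. (2026) treat sums of $(L_0,L_1)$-smooth functions, whose curvature is controlled by gradient norms. We know of no published first-order bound below $n\sqrt K$ that assumes only $\bar L\le\Lambda$ for general convex components.

**Ideas used here.** Viewing acceleration as a game between a point and affine minorants comes from Lan & Zhou (2018) and Wang & Abernethy (2018). Querying between a reference point and the iterate follows Allen-Zhu (2017) and Zhou et al. (2018). Dyadic intervals are standard in adaptive online learning (Daniely et al., 2015).

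The closest complexity result is that of Carmon et al. (2021) for the *maximum* of Lipschitz functions. They limit the movement between full passes to obtain a cube-root pass count, and we borrow this device. Their sampling weights are stable within a small ball, whereas ours need not be. Our lower bound adapts their randomly assigned chain and the flat-bottomed links of Woodworth & Srebro (2016).

## 2 Motivation

Take points $z_1,\dots,z_n\in X$ at pairwise distance at least $2$, and consider the smoothed geometric median:
$$f_i(w)=\sqrt{n^{-2}+\|w-z_i\|^2}.$$
Here $\|\nabla^2f_i(w)\|\le(n^{-2}+\|w-z_i\|^2)^{-1/2}$, with equality at $z_i$. Every component has global smoothness $n$, so importance sampling by global constants is uniform. Yet at most one $z_i$ is at distance less than $1$ from any $w$, so $\bar L(w)\le2$ everywhere.

Two obstacles stand in the way of exploiting such a gap.

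First, a component can become sharply curved without warning. By the time this is noticed, the method has already moved using an outdated gradient. Gears repair this error, and the component slows down again when it looks smooth over a longer interval.

Second, a sharply curved component that is sampled before its gear has changed can have a very large variance. Clipping its gradient may discard information shared by many unsampled components. We instead compute a regularized affine minorant. This takes about $\sqrt\chi$ queries, so it must be done rarely.

## 3 Theoretical Analysis

We state the results here, describe the method in Section 4, and give the proofs in the appendices.

**Assumption 3.1.** The set $X$ has diameter at most $R$. On an open convex set $U\supset X$, each $f_i$ is convex with a Lipschitz gradient, and $\bar L(w)\le\Lambda$ for almost every $w\in U$.

Let $\chi\in[1,n]$ be such that each $\nabla f_i$ is $\chi\Lambda$-Lipschitz on $X$. The method is given $X,R,\Lambda$ and $\chi$, and one may always take $\chi=n$. We write
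$$\mathcal E(n,K)=\big(\log(8nK)\big)^{O(\sqrt{\log n})}=(nK)^{o(1)},$$
with an absolute implied constant.

**Theorem 3.2.** *Suppose Assumption 3.1 holds. Let $K=\Lambda R^2/\epsilon\ge1$ and $p\in(0,1/2]$. With probability at least $1-p$, Geared-VR returns $w\in X$ with $P(w)-P^*\le\epsilon$. Its expected number of queries is at most*
$$\big(nK^{1/3}+\chi^{1/8}\sqrt{nK}\big)\,\mathcal E(n,K)\log(1/p).$$

**Corollary 3.3.** *Suppose in addition that $P$ is $\mu$-strongly convex on $X$, with $0<\mu\le\Lambda$ known. Let $\kappa=\Lambda/\mu$ and $k=\log_2(2\Lambda R^2/\epsilon)$. The same guarantee is attained with expected number of queries at most*
$$\big(n\kappa^{1/3}+\chi^{1/8}\sqrt{n\kappa}\big)\,\mathcal E(n,\kappa)\,k\log(2k/p).$$

**Proposition 3.4.** *Let $K\ge125$, and let $X$ be a ball of diameter $R$ whose dimension is sufficiently large in terms of $n$ and $K$. Suppose a randomized algorithm finds an $\epsilon$-solution with probability at least $1/2$ on every instance satisfying Assumption 3.1. Then it makes $\Omega(nK^{1/3})$ expected queries on some such instance.*

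Since $n^{5/8}\sqrt K\le nK^{1/3}$ for $K\le n^{9/4}$, **Theorem 3.2 with $\chi=n$ is optimal up to $\mathcal E$ throughout that range.**

Woodworth & Srebro (2016) show that, in large dimension, $\Lambda$-smooth convex components require $\Omega(\sqrt{nK})$ queries once $K$ exceeds a constant multiple of $n$. With Proposition 3.4, this puts Theorem 3.2 within $n^{1/8}\mathcal E$ of optimal for all larger $K$.

## 4 Geared-VR

The basic unit is a *round*. It receives $x_0\in X$ and a bound $\Delta\le\Lambda R^2$ on $P(x_0)-P^*$, and returns a point with expected gap at most $0.8\Delta$.

A round has $T=NM$ steps, grouped into $N$ epochs of $M$ steps. Both $N$ and $M$ are powers of two. Step $t$ has an iterate $v_t\in X$ and a weight $\tau_t\in\{0,1/T\}$. The first iterate of the current epoch is $\bar v$. All parameters are fixed in Section 4.4.

Put $g_i=f_i/n$, so that $P=\sum_i g_i$, and write
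$$[x,v]_s=\frac{x+sv}{1+s}.$$

### 4.1 Measure Local Smoothness

A *cut* of $g_i$ is an affine function $c$ with $c\le g_i$ on $X$. Its gap at $x$ is $D_i(x,c)=g_i(x)-c(x)\ge0$. The tangent of $g_i$ at $y$ is the cut $c_{i,y}$. Two queries determine the *secant ratio*
$$\ell_i(x,y)=\frac{\|\nabla g_i(y)-\nabla g_i(x)\|^2}{D_i(x,c_{i,y})+\delta},$$
where $\delta>0$ is a small tolerance. Lemma A.1 shows that $\sum_i\ell_i(x,y)\le n\ell_0$, where $\ell_0$ equals $\Lambda/n$ up to a logarithm.

The gears are $1,B,\dots,B^H$, with $B^H\ge n$. Let $\mathrm{up}_i(b,x,y)$ be the smallest gear $b'\ge b$ such that $\ell_i(x,y)\le b'\ell_0$. Such a gear always exists.

### 4.2 Update Anchors and Gears

Each component has an *anchor*, which is its reference point, and a gear. It maintains them by running $\mathrm{Visit}_i(\{1,\dots,T\},x_0,1)$ alongside the main loop. An interval of length $T/2^j$ has depth $j$. Put $\sigma_j=(1+1/J)^j$.

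**Algorithm 1: $\mathrm{Visit}_i(I,x,b)$**

1. If $|I|=M/b$, set $b\leftarrow\mathrm{up}_i\big(b,x,[x,\bar v]_{3/N}\big)$.
2. If now $|I|=M/b$, this call is a *leaf*. Use anchor $x$ and gear $b$ during $I$, and return.
3. Otherwise let $j$ be the depth of $I$, and let $I_1,I_2$ be its halves. Run $\mathrm{Visit}_i(I_1,x,b)$.
4. When $I_1$ has ended, set
$$x_1=\frac{x+b\sigma_j\sum_{t\in I_1}\tau_tv_t}{1+b\sigma_j\sum_{t\in I_1}\tau_t}.$$
5. Run $\mathrm{Visit}_i\big(I_2,x_1,\mathrm{up}_i(b,x,x_1)\big)$.

Every call has $|I|\ge M/b$, and all anchors lie in $X$. The variable $b$ is local to its call, so an increase of gear expires when that call returns.

### 4.3 Compute the Gradient Estimate

Suppose component $i$ has anchor $x$ and gear $b$ at step $t$. Put $a_{i,t}=\nabla g_i(x)$, $b_{i,t}=b$ and $z=[x,v_t]_{6/N}$. Call $i$ *sharp* at step $t$ if $\ell_i(x,z)>\beta b\ell_0$. We define a cut $c_i^t$ and a rate $\pi_{i,t}$ as follows.

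- If $i$ is not sharp, then $c_i^t=c_{i,z}$ and $\pi_{i,t}=bN$.
- If $i$ is sharp, then $\pi_{i,t}=bN/\beta$ and $c_i^t$ is the *implicit cut* of Lemma A.2.

With $\lambda=(1+N/6)\,bN/(2\eta\beta)$, the implicit cut satisfies
$$c_i^t(z)-\frac{\|\nabla c_i^t-a_{i,t}\|^2}{2\lambda}\ \ge\ c(z)-\frac{\|\nabla c-a_{i,t}\|^2}{2\lambda}-\frac\delta4\quad\text{for every cut }c.\tag{2}$$

For every $i$, these objects are determined by the history before step $t$. The sharpness test and the cut are computed only for a sampled index.

**Algorithm 2: one round**

Set $v_1=x_0$. For $t=1,\dots,T$:

1. If $t$ starts an epoch, set $\bar v=v_t$. Advance Algorithm 1 for every component.
2. Set $\tau_t=1/T$ if $\|v_t-\bar v\|\le\rho$, and $\tau_t=0$ otherwise.
3. Select at most one index, choosing $i$ with probability $b_{i,t}/M$. If it is sharp, discard it with probability $1-1/\beta$.
4. Set $G_t=\sum_ja_{j,t}$. If an index $i$ was selected and kept, add $(T/\pi_{i,t})(\nabla c_i^t-a_{i,t})$ to $G_t$.
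5. Set $v_{t+1}=\Pi_X(v_t-\eta\tau_tG_t)$.
6. If $t$ ends an epoch, replace $v_{t+1}$ by $(\bar v+v_{t+1})/2$.

Let $W=\sum_t\tau_t$ and $\tilde x=(2x_0+\sum_t\tau_tv_t)/(2+W)$. Return whichever of $x_0$ and $\tilde x$ has the smaller value of $P$.

### 4.4 Choice of Parameters

Set
$$H=\big\lceil\sqrt{\log_2n}\,\big\rceil,\quad B=2^H,\quad \bar b=B^H,\quad \beta=\chi^{1/4},\quad \eta=\frac{10R^2}{\Delta}.$$
For a power of two $N\ge2$, define
$$J=\log_2(N\bar b),\quad \delta=\frac{\Delta}{20nN\bar b},\quad \ell_0=\frac\Lambda n\ln\Big(1+\frac{\Lambda R^2}\delta\Big),\quad \rho=R\sqrt{40/N}.$$
Choose the smallest such $N$ with
$$N^3\ge90\,\eta n\ell_0\qquad\text{and}\qquad N^2\ge24J^2\beta\eta\ell_0.\tag{3}$$

Finally, let $\bar G=\|\nabla P(x_0)\|+n\Lambda R$, and take a power of two $M\ge\max\{n\bar b,\,10\eta\bar G^2/\Delta\}$. The selection probabilities then sum to at most one, and Algorithm 1 has depth at most $J$. The query bound does not depend on $M$.

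The choice of $\beta$ explains the exponent $1/8$. Up to a subpolynomial factor, an epoch selects $n/\beta$ sharp components and keeps $n/\beta^2$ of them. Since $\beta^2=\sqrt\chi$, their implicit cuts cost about one pass. In exchange, the second condition in (3) increases $N$ by only $\sqrt\beta=\chi^{1/8}$.

## 5 Conclusion

A pointwise bound on average local smoothness gives a polynomial improvement over accelerated gradient descent, using first-order queries alone. For $K\le n^{9/4}$, we have determined the high-dimensional query complexity up to a subpolynomial factor.

We have not determined whether $n^{5/8}\sqrt K$ can be lowered to $\sqrt{nK}$. The method also requires $\Lambda$, and we make no claim about its practical running time.

## Appendix A: Technical Results and Proofs

Put $\alpha=\eta\beta/N^2$ and $\theta=\rho/N$. The parameter choices give
$$\alpha\ell_0\le\frac1{24J^2},\qquad \frac94\theta^2n\ell_0\le\frac\Delta{10},\qquad \frac{N\rho^2}{4\eta}=\Delta,\qquad \ell_0\ge\frac\Lambda n.\tag{4}$$
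Assumption 3.1 also implies that $\nabla P$ and each $\nabla g_i$ are $\Lambda$-Lipschitz on $X$.

### A.1 Secant Ratios and Implicit Cuts

**Lemma A.1.** *For all $x,y\in X$, we have $\sum_i\ell_i(x,y)\le n\ell_0$.*

*Proof.* Mollification preserves convexity and the Hessian bound near $X$, and the secant ratios converge because $\delta>0$. We may therefore assume that the $g_i$ are twice continuously differentiable.

Put $u=y-x$, $A_i(s)=\nabla^2g_i(x+su)$, $q_i(s)=u^\top A_i(s)u$ and $s_0=\delta/(\Lambda R^2)$. Then
$$D_i(x,c_{i,y})=\int_0^1s\,q_i(s)\,ds,\qquad s_0q_i(s)\le\delta,\qquad \|A_iu\|^2\le\|A_i\|\,q_i.$$
By Cauchy–Schwarz,
$$\|\nabla g_i(y)-\nabla g_i(x)\|^2\le\int_0^1\frac{\|A_i(s)\|}{s+s_0}\,ds\ \int_0^1(s+s_0)q_i(s)\,ds.$$
The second integral is at most $D_i(x,c_{i,y})+\delta$, so the first bounds $\ell_i(x,y)$. Summing over $i$ gives at most $\Lambda\ln(1+1/s_0)=n\ell_0$. ∎

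**Lemma A.2.** *A cut satisfying (2) can be computed deterministically with $O(\sqrt\chi\log(nN))$ queries.*

*Proof.* Write $g=g_i$ and $a=a_{i,t}$, and define
$$\psi(u)=g(u)+\langle a,z-u\rangle+\tfrac\lambda2\|z-u\|^2.$$
For any cut $c$ and any $u\in X$, Young's inequality gives
$$c(z)\le g(u)+\langle\nabla c,z-u\rangle\le\psi(u)+\frac{\|\nabla c-a\|^2}{2\lambda}.$$

Let $\Phi(u)=\max_{w\in X}\langle\nabla\psi(u),u-w\rangle$ and $y=a+\lambda(z-u)$. Since $\nabla g(u)=y+\nabla\psi(u)$, the function
$$c'(w)=g(u)+\langle y,w-u\rangle-\Phi(u)$$
is a cut. It satisfies $c'(z)-\|y-a\|^2/(2\lambda)=\psi(u)-\Phi(u)$. It therefore suffices to find $u$ with $\Phi(u)\le\delta/4$.

By (4), $\lambda\ge1/(12\alpha)\ge\Lambda/n$. Hence $\psi$ is $\lambda$-strongly convex and $S$-smooth with $S=(1+\chi)\lambda$. Smoothness implies, for every $s\in(0,1]$,
$$\Phi(u)\le\frac{\psi(u)-\min_X\psi}{s}+\frac{sSR^2}2.$$
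Taking $s=\min\{1,\delta/(4SR^2)\}$ shows that objective error $s\delta/8$ is enough.

The accelerated method of Nesterov (2005) queries only points of $X$ and has error $O(S\|u_0-u^*\|^2/k^2)$ after $k$ steps. Restarting it every $O(\sqrt{S/\lambda})$ steps reaches the required error in $O(\sqrt\chi\log(2+SR^2/\delta))$ queries. Finally, $SR^2/\delta$ is bounded by a polynomial in $n$ and $N$. ∎

### A.2 Regret of One Component

Define the value of a component's cut, net of its variance cost, by
$$\Gamma_{i,t}=c_i^t(v_t)-\frac{\eta\|\nabla c_i^t-a_{i,t}\|^2}{\pi_{i,t}}.$$
In this subsection we fix $i$ and omit it from the notation. Both lemmas hold for every realization of the round and for all cuts simultaneously. In particular, they apply to cuts that depend on later iterates.

**Lemma A.3.** *Suppose $\tau_t>0$ and the component has anchor $x$ and gear $b$ at step $t$. Let $c$ be a cut, and let $r_1,r_2\ge0$ satisfy $\|\nabla c-\nabla g(x)\|\le r_1+r_2$. Then*
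$$\frac{c(v_t)-\Gamma_t}{bN}\le\frac{D(x,c)+\delta}{3b}+\frac{2\alpha r_1^2}{b^2}+\frac{3\theta r_2}b.$$

*Proof.* Put $y=\|\nabla c-\nabla g(x)\|/b$. We first show that every cut satisfies
$$\frac{c(v_t)-\Gamma_t}{bN}\le\frac{D(x,c)+\delta}{6b}+\alpha y^2.\tag{5}$$
Since $z=[x,v_t]_{6/N}$ and cuts are affine,
$$(c-c^t)(v_t)=\Big(1+\frac N6\Big)(c-c^t)(z)+\frac N6\big(D(x,c)-D(x,c^t)\big).$$

If the component is not sharp, then $(c-c^t)(z)\le0$. Its variance cost divided by $bN$ is at most $\alpha\ell_0(D(x,c^t)+\delta)/b$. As $\alpha\ell_0\le1/6$, this gives (5).

If it is sharp, multiply (2) by $1+N/6$. Then (5) follows from $D(x,c^t)\ge0$ and $(1+N/6)/4\le N/6$.

We next improve (5) when $y>\theta/\alpha$. Let $\hat c$ be the tangent at $\hat x=[x,\bar v]_{3/N}$. Put $\hat D=D(x,\hat c)$ and $\hat y=\|\nabla\hat c-\nabla g(x)\|/b$. We have $(c-\hat c)(\hat x)\le0$ and $\|v_t-\bar v\|\le\rho$, so
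$$\frac{(c-\hat c)(v_t)}{bN}\le\frac{D(x,c)-\hat D}{3b}+\theta(y+\hat y).$$
Add (5) for the cut $\hat c$, and use
$$\theta\hat y\le\alpha\hat y^2+\frac{\theta^2}{4\alpha}\le\alpha\hat y^2+\frac{\theta y}4.$$
This yields
$$\frac{c(v_t)-\Gamma_t}{bN}\le\frac{D(x,c)+\delta}{3b}-\frac{\hat D+\delta}{6b}+2\alpha\hat y^2+\frac54\theta y.$$
A leaf has passed the test in Line 1 of Algorithm 1, so $\hat y^2\le\ell_0(\hat D+\delta)/b$. By (4), the two middle terms have a nonpositive sum.

For every $y$, we have now shown
$$\frac{c(v_t)-\Gamma_t}{bN}\le\frac{D(x,c)+\delta}{3b}+\frac54\min\{\alpha y^2,\theta y\}.$$
Finally, $y\le(r_1+r_2)/b$ implies $y^2\le r_1^2/b^2+2yr_2/b$. For $y>0$, multiplying by $\min\{\alpha,\theta/y\}$ bounds the minimum by $\alpha r_1^2/b^2+2\theta r_2/b$. ∎

Write $\mathrm{Reg}(I,c)=\sum_{t\in I}\tau_t\big(c(v_t)-\Gamma_t\big)$. The next lemma shows that a whole subtree has essentially the regret bound of one leaf.

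**Lemma A.4.** *Consider a call $\mathrm{Visit}(I,x,b)$ at depth $j$ whose subtree contains $k$ calls. Let $c$ be a cut, and let $r_1,r_2\ge0$ satisfy $\|\nabla c-\nabla g(x)\|\le r_1+r_2$. Then*
$$\mathrm{Reg}(I,c)\le\frac1{\sigma_j}\Big(\frac{D(x,c)}b+\frac{6\alpha r_1^2}{b^2}\Big)+\frac{3\theta r_2}b+k\delta.$$

*Proof.* We use induction from the leaves. The bound decreases with $b$, so we may take $b$ to be the gear after Line 1. In a leaf, $\sum_{t\in I}\tau_t\le1/(bN)$ and $\sigma_j<3$, so Lemma A.3 gives the claim.

For an internal call, let $c_1$ be the tangent at $x_1$, and put
$$b'=\mathrm{up}(b,x,x_1),\quad \omega=b/b',\quad D_1=D(x,c_1),\quad h=\|\nabla g(x_1)-\nabla g(x)\|.$$
The definition of $b'$ gives
$$\omega h^2\le b\ell_0(D_1+\delta).\tag{6}$$
For the cut $c'=(1-\omega)c+\omega c_1$,
$$\mathrm{Reg}(I,c)=\mathrm{Reg}(I_1,c')+\mathrm{Reg}(I_2,c)+\omega\sum_{t\in I_1}\tau_t(c-c_1)(v_t).$$

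Put $W_1=\sum_{t\in I_1}\tau_t$. By the definition of $x_1$,
$$\begin{aligned}b\sigma_j\sum_{t\in I_1}\tau_t(c-c_1)(v_t)&=(1+b\sigma_jW_1)(c-c_1)(x_1)-(c-c_1)(x)\\&\le D(x,c)-D_1-D(x_1,c).\end{aligned}$$
Apply the induction hypothesis to $I_1$ and $c'$ with the pair $\big((1-\omega)r_1+\omega h,\ (1-\omega)r_2\big)$. Apply it to $I_2$ and $c$ with the pair $(r_1+h,\ r_2)$. Using $1/b'=\omega/b$, we collect three kinds of terms.

*Gap terms.* Since $1/\sigma_j-1/\sigma_{j+1}=1/(J\sigma_{j+1})$,
$$\begin{aligned}&\frac{\omega\big(D(x,c)-D_1-D(x_1,c)\big)}{b\sigma_j}+\frac{(1-\omega)D(x,c)+\omega D_1+\omega D(x_1,c)}{b\sigma_{j+1}}\\&\qquad\le\frac{D(x,c)}{b\sigma_j}-\frac{\omega D_1}{Jb\sigma_{j+1}}.\end{aligned}$$

*Quadratic terms.* Young's inequality and $(1-\omega)^2+\omega^2\le1$ give
$$\big((1-\omega)r_1+\omega h\big)^2+\omega^2(r_1+h)^2\le(1+1/J)r_1^2+4J\omega^2h^2.$$
Multiply by $6\alpha/(b^2\sigma_{j+1})$. By (6) and (4), the result is at most
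$$\frac{6\alpha r_1^2}{b^2\sigma_j}+\frac{\omega(D_1+\delta)}{Jb\sigma_{j+1}}.$$

*Linear terms.* They sum to $3\theta r_2\big((1-\omega)/b+1/b'\big)=3\theta r_2/b$.

The terms containing $D_1$ cancel. The children contribute $(k-1)\delta$, and the quadratic terms contribute at most one more $\delta$. ∎

### A.3 Progress and Cost of One Round

**Lemma A.5.** *If $P(x_0)-P^*\le\Delta$, the output $x^+$ of Algorithm 2 satisfies $\mathbb E[P(x^+)-P^*]\le0.8\Delta$.*

*Proof.* We bound $\sum_t\tau_t\sum_i\Gamma_{i,t}$ from both sides.

*Lower bound.* For component $i$, take $c=c_{i,\tilde x}$. Put $D_i=D_i(x_0,c)$ and $h_i=\|\nabla g_i(\tilde x)-\nabla g_i(x_0)\|$. The definition of $\tilde x$ gives
$$\sum_t\tau_tc(v_t)=(2+W)g_i(\tilde x)-2g_i(x_0)+2D_i.$$
Apply Lemma A.4 at the root with $r_1=0$ and $r_2=h_i$. The tree has at most $2N\bar b-1$ calls, so the regret is at most $D_i+3\theta h_i+(2N\bar b-1)\delta$. Moreover,
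$$3\theta h_i\le D_i+\delta+\tfrac94\theta^2\ell_i(x_0,\tilde x).$$
Sum over $i$, and use Lemma A.1, (4) and $2nN\bar b\delta=\Delta/10$. We obtain
$$\sum_t\tau_t\sum_i\Gamma_{i,t}\ge(2+W)P(\tilde x)-2P(x_0)-\frac\Delta5.\tag{7}$$

*Upper bound.* Let $\mathbb E_t$ condition on the history before the selection at step $t$. Index $i$ is selected and kept with probability $\pi_{i,t}/T$, and these events are disjoint. Also $\|\sum_ia_{i,t}\|\le\bar G$. Therefore
$$\mathbb E_tG_t=\sum_i\nabla c_i^t,\qquad \mathbb E_t\|G_t\|^2\le2\bar G^2+2T\sum_i\frac{\|\nabla c_i^t-a_{i,t}\|^2}{\pi_{i,t}}.$$
Since $\sum_ic_i^t(w^*)\le P^*$ and $T\tau_t^2=\tau_t$,
$$\tau_t\Big(\sum_i\Gamma_{i,t}-P^*\Big)\le\mathbb E_t\Big[\tau_t\langle G_t,v_t-w^*\rangle-\frac{\eta\tau_t^2}2\|G_t\|^2\Big]+\frac{\eta\bar G^2}{T^2}.$$

Consider an epoch that starts at $\bar v$ and reaches $v^+$ before the final averaging. Put $\bar v'=(\bar v+v^+)/2$. Projection is nonexpansive, so the bracketed terms of this epoch sum to at most
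$$\frac{\|\bar v-w^*\|^2-\|v^+-w^*\|^2}{2\eta}=\frac{\|\bar v-w^*\|^2-\|\bar v'-w^*\|^2}{\eta}-\frac{\|v^+-\bar v\|^2}{4\eta}.$$

Once a step has zero weight, the iterate stays fixed for the rest of its epoch, and so $\|v^+-\bar v\|>\rho$. At least $N(1-W)$ epochs contain such a step. Now sum over epochs. Using $R^2/\eta=\Delta/10$, $\eta\bar G^2/T\le\Delta/10$ and (4), we get
$$\mathbb E\sum_t\tau_t\Big(\sum_i\Gamma_{i,t}-P^*\Big)\le\frac\Delta5-\Delta\,\mathbb E[1-W].\tag{8}$$

Combining (7) and (8) gives
$$\mathbb E\big[(2+W)(P(\tilde x)-P^*)+(1-W)\Delta\big]\le2.4\Delta.$$
Both $P(\tilde x)-P^*$ and $\Delta$ are at least $P(x^+)-P^*$. Their coefficients are nonnegative and sum to $3$. ∎

**Lemma A.6.** *Let $Q=(J+1)^{H+1}$. For any $x_0\in X$, a round makes $O\big(QBnN\log(nN)\big)$ queries in expectation.*

*Proof.* Fix a realization and a step $t$. The calls active at $t$ belong to the dyadic intervals containing $t$.

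The anchor of such a call at depth $j$ is determined by the common sequence $(v_s,\tau_s)$ and by the gears used at depths $0,\dots,j-1$. It has no other dependence on the component. These gears form a nondecreasing sequence with $H+1$ possible values, and there are at most $(J+1)^H$ such sequences of each length $j\le J$.

There are thus at most $Q$ choices of a depth and a gear sequence. Each choice determines an anchor, the pair tested when entering that call through Line 5, and the pair tested in its Line 1. So all tests that determine gears at step $t$ use a common list of at most $2Q$ pairs of points.

A component in gear $b>1$ has $\ell_i>(b/B)\ell_0$ on one of these pairs. Lemma A.1 now gives
$$\sum_ib_{i,t}\le n+2QBn.\tag{9}$$
The sharpness tests at step $t$ use at most $Q$ distinct pairs. A sharp component has $b_{i,t}<\ell_i/(\beta\ell_0)$ on its pair, so
$$\sum_{i\text{ sharp at }t}b_{i,t}\le Qn/\beta.\tag{10}$$

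The total number of leaves is $\sum_{i,t}b_{i,t}/M$, which is $O(QBnN)$ by (9). There are at most twice as many calls as leaves, and each call makes $O(1)$ queries. By (9) again, the expected number of selections is $O(QBnN)$.

By (10), the expected number of implicit cuts is at most $QnN/\beta^2$. Each costs $O(\beta^2\log(nN))$ queries by Lemma A.2. The evaluations at $x_0$ and $\tilde x$ add $2n$ queries. ∎

### A.4 Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* Linearize $P$ at any point of $X$, and let $x_0$ minimize this linearization over $X$. Smoothness gives $P(x_0)-P^*\le\Lambda R^2/2$.

Geared-VR proceeds in phases with $\Delta=\Lambda R^2,\ 0.9\Lambda R^2,\dots$, for as long as $\Delta>\epsilon$. Their number is $k_0=O(\log 2K)$. A phase runs $\lceil9\ln(k_0/p)\rceil$ independent rounds from the current point and keeps the best output.

Suppose the current gap is at most $\Delta$. By Lemma A.5 and Markov's inequality, a round ends with gap above $0.9\Delta$ with probability at most $8/9$. The phase therefore fails with probability at most $p/k_0$. A union bound proves the accuracy guarantee.

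Every round has $\eta\Lambda\le10K$. Since $\bar b$ is polynomial in $n$, condition (3) gives
$$N\le\big(K^{1/3}+\sqrt{\beta K/n}\big)\log^{O(1)}(8nK).$$
Hence $J=O(\log(8nK))$ and $QB\le\mathcal E(n,K)$. Lemma A.6 and $\sqrt\beta=\chi^{1/8}$ give the query bound. ∎

*Proof of Corollary 3.3.* In a phase with starting point $x_0$ and bound $\Delta$, replace $X$ by its intersection with the ball of radius $\sqrt{2\Delta/\mu}$ around $x_0$. If the gap is at most $\Delta$, this set contains $w^*$. Its diameter is at most $R'=\sqrt{8\Delta/\mu}$, and $\Lambda R'^2/\Delta=8\kappa$. Each of the $O(k)$ phases thus runs $O(\log(2k/p))$ rounds, each with the cost found above for $K=8\kappa$. ∎

## Appendix B: Proof of the Lower Bound

*Proof of Proposition 3.4.* By scaling, take $X$ to be the unit ball, so that $K=4\Lambda/\epsilon$. Put
$$m=\lfloor K^{1/3}/5\rfloor,\qquad \zeta=\tfrac13m^{-3/2},\qquad \varphi(s)=\tfrac12(s-\zeta)_+^2.$$
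Draw a uniformly random orthonormal sequence $e_1,\dots,e_m$. Independently, draw independent uniform indices $i_1,\dots,i_m\in\{1,\dots,n\}$. With $y_0=m^{-1/2}$ and $y_j=\langle e_j,w\rangle$, define
$$f_i(w)=\frac{n\Lambda}{2m}\sum_{j:\,i_j=i}\varphi(y_{j-1}-y_j).$$

We call the $j$th summand *link $j$*. Each link has Hessian norm at most $2$, so Assumption 3.1 holds. The minimum is $0$, attained at $m^{-1/2}\sum_je_j$. If $y_m\le\zeta/2$, Jensen's inequality gives
$$P(w)\ge\frac\Lambda2\,\varphi\Big(\frac{y_0-y_m}m\Big)\ge\frac\Lambda2\,\varphi\Big(\frac{5\zeta}2\Big)=\frac\Lambda{16m^3}>\epsilon.\tag{11}$$

Fix the algorithm's random seed and stop it after $q=\lfloor nm/40\rfloor$ queries. Run it against a modified oracle with a counter $k$, initially $0$. On a query to component $i$, this oracle first increases $k$ by one if $k<m$ and $i=i_{k+1}$. It then answers using only links $1,\dots,k$.

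Call a query point or the output *good* if $|y_j|\le\zeta/2$ for all $j>k$, where $k$ is the counter when that point is chosen. At a good point, all links $j\ge k+2$ have zero value and gradient. The modified and true answers therefore agree.

Given the indices, the modified run depends only on $e_1,\dots,e_k$ until the counter exceeds $k$. Each later $e_j$ is uniform on the unit sphere of their orthogonal complement, so the conditional mean of $y_j^2$ is at most $1/(d-m)$. Thus some point fails to be good with probability at most
$$\frac{4m(q+1)}{\zeta^2(d-m)},$$
which is at most $1/10$ for large $d$.

While the counter stays at $k$, the modified answers do not depend on $i_{k+1}$. The counter therefore leaves $k$ within $n/20$ queries with probability at most $1/20$. Reaching $m$ within $q$ queries requires at least $m/2$ such quick departures. By Markov's inequality, this has probability at most $1/10$.

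With probability at least $4/5$, then, the two runs agree and the output satisfies (11). An algorithm that succeeds with probability at least $1/2$ must consequently exceed $q$ queries with probability at least $3/10$, averaged over the instance. Its expected cost on some instance is at least $\frac3{10}(q+1)=\Omega(nK^{1/3})$. ∎
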